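# Optimal energy conversion at low power – Optimal cycles and turnpikes for dissipative port-Hamiltonian systems with scalar ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the most efficient operation of a two-port port-Hamiltonian system is a cycle. We consider smooth nonlinear systems of any state dimension with scalar ports and symmetric input bounds, which dissipate everywhere except at a nondegenerate rest state and satisfy a generic coupling condition. For every sufficiently small power demand, exactly one cycle maximizes the ratio of extracted to net injected energy. Its orbit is a turnpike for every initial state from which rest can be approached. On the two sides of an explicit threshold the cycle has four or six strokes, and its efficiency tends to one with an explicit slope as the demand vanishes. With two inputs per port, an optimal cycle can fail to exist at every small demand.

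## 1. Introduction

Many converters cannot work at steady state. For port-Hamiltonian (pH) systems, van der Schaft and Jeltsema (2021, 2022) traced this to the interconnection structure and asked how optimal conversion should be formulated. Pan et al. (2026) proposed to maximize the efficiency subject to state bounds, input bounds and a minimum mean output power. Under reachability conditions, they identified the long-horizon optimum with the best cyclic efficiency. They postulate that an optimal period exists (their Assumption 3), and they leave open whether optimal trajectories have a turnpike at an optimal cycle.

The available theory does not settle these questions. Frequency-domain and bifurcation tests detect when some cycle beats a steady state (Bittanti et al., 1973; Colonius, 1988). Dissipativity-based turnpike and stability results start from a periodic orbit at which strict dissipativity is assumed (Zanon et al., 2017; Trélat and Zhang, 2018; Mair et al., 2026). For a planar state, periodic optimizers exist (Artstein and Bright, 2010). Even there, an averaged constraint such as a power demand may force alternation between several cycles (Bright, 2015).

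This paper answers both questions at low power. We treat the efficiency based on net injected energy, for scalar ports with symmetric input bounds. We assume nondegenerate dissipation and one generic coupling condition (Assumptions 1 and 2). The state dimension and the size of the nonlinearity are arbitrary, and no controllability is required. The contributions are:

i) An optimal cycle exists and is unique. Strict dissipativity at its orbit holds on the whole constraint set and yields an integral turnpike.

ii) We determine the switching pattern, off an explicit threshold, and the first-order term of the optimal efficiency.

iii) We show that existence can fail when each port has two inputs.

The proof zooms in on the rest state, solves the resulting planar problem exactly, and then restores the remaining states by constructing a storage function. The splitting of planar curves into simple loops follows Artstein and Bright (2010). The treatment of switching points adapts an idea from second-order conditions for bang-bang controls (Agrachev et al., 2002; Osmolovskii and Maurer, 2012).

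Section 2 sets up the problem and Section 3 states the main result. Section 4 solves the planar problem, Section 5 establishes strict dissipativity, and Section 6 completes the proof. Sections 7 and 8 give examples and conclusions.

## 2. Problem statement

Consider the pH system
$$
\dot x=(J(x)-R(x))H_x(x)+B_1(x)u_1+B_2(x)u_2,\qquad y_i=B_i^\top(x)H_x(x), \tag{1}
$$
with $x\in\mathbb R^n$, scalar inputs, $J=-J^\top$, $R=R^\top\succeq0$, and $C^\infty$ data. A trajectory is *admissible* if $x(t)\in\mathbb X$ and $u(t)\in[-1,1]^2$. Here $\mathbb X$ is a compact neighborhood of the origin. Other symmetric input bounds can be absorbed into $B_1$ and $B_2$.

Let $P\doteq-u_2y_2$ be the extracted power and $D\doteq H_x^\top RH_x$ the dissipated power. The energies $E_1\doteq\int_0^Tu_1y_1\,dt$ and $E_2\doteq\int_0^TP\,dt$ obey
$$
E_1-E_2=H(x(T))-H(x(0))+\int_0^TD\,dt. \tag{2}
$$
Given a demand $p>0$, an admissible trajectory is *feasible* if $E_2\ge pT$. The optimal control problem (OCP) of Pan et al. (2026) is
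$$
\eta^\star(x_0,T)\doteq\max\{E_2/E_1:\ \text{feasible trajectories on }[0,T]\text{ with }x(0)=x_0\}. \tag{3}
$$
By their Proposition 4, the maximum is attained if (3) is feasible and $T$ is large. A *cycle* is a trajectory with $x(T)=x(0)$. We write $\eta^\star_{\rm p}$ for the supremum of $E_2/E_1$ over feasible cycles of all periods. A feasible cycle that attains it is *optimal*.

**Assumption 1 (Dissipation away from rest).** We have $H_x(0)=0$, $Q\doteq H_{xx}(0)\succ0$, $R(0)\succ0$, and $D>0$ on $\mathbb X\setminus\{0\}$.

**Assumption 2 (Coupled ports).** The vectors $b_i\doteq B_i(0)$ are linearly independent, and $k\doteq|b_1^\top Qb_2|>0$.

For $n\ge2$, Assumption 2 is open and dense among the systems that satisfy Assumption 1. The inequality $k>0$ says that the necessary condition of Goh (1966) fails at rest.

We use the maximum principle in the following form. Suppose a cycle of $\dot x=f(x,u)$ locally minimizes $\int\ell\,dt$ among cycles of free period, with inactive state constraints. Then there are $\lambda_0\in\{0,1\}$ and a periodic $\lambda$, not both zero, with the following properties. For $\mathcal H=\lambda_0\ell+\lambda^\top f$, we have $\dot\lambda=-\mathcal H_x$, the input minimizes $\mathcal H$, and the minimum is zero. We call $\psi\doteq-\mathcal H_u$ the *switching function*, so that $u_i=\operatorname{sign}\psi_i$ wherever $\psi_i\ne0$.

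Throughout, $\langle\cdot\rangle$ is the mean over a period and $[\cdot]_+$ is the positive part.

## 3. Optimal operation at low power

Set $A\doteq(J(0)-R(0))Q$ and $\mathsf D\doteq QR(0)Q$. Then $QA+A^\top Q=-2\mathsf D\prec0$. Define
$$
d_{ij}\doteq b_i^\top\mathsf Db_j,\qquad d\doteq\max\{d_{11},d_{22}\},\qquad c\doteq\frac{d_{12}}d,\qquad a\doteq\frac{d_{11}d_{22}-d_{12}^2}{d^2}.
$$
These numbers satisfy $0<a\le1-c^2$. The switching pattern is decided by the threshold
$$
a_c\doteq\frac{(1-c^2)^{3/2}}{1+\sqrt{1-c^2}}.
$$
Define $m>0$ by
$$
\begin{aligned}
m&=1-\left(\frac a{(1+\sqrt{1-c^2})^2}\right)^{1/3}&&\text{if }a<a_c,\\
\frac1m&=\frac1{12}\min_{0<s<1}\left[\big((1+c)^2+a\big)\frac{3-2s}{(1-s)^2}+\big((1-c)^2+a\big)\frac{1+2s}{s^2}\right]&&\text{if }a\ge a_c.
\end{aligned}\tag{4}
$$
Finally, let $\mathfrak b\doteq\partial_xB_2(0)b_1-\partial_xB_1(0)b_2$ be the Lie bracket of the input fields at rest. Let $\xi$ minimize $\xi^\top\mathsf D\xi$ subject to $A\xi+\mathfrak b\in\operatorname{span}\{b_1,b_2\}$. For constant input fields, $\xi=0$.

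**Theorem 1 (Optimal cycle and turnpike).** Let Assumptions 1 and 2 hold. There is $p_0>0$ such that the following holds for every $p\in(0,p_0)$.

i) An optimal cycle exists. It is unique up to time shift and repetition.

ii) On this cycle, the input with the smaller $d_{ii}$ takes only the values $\pm1$ and switches twice per period. If $a>a_c$, so does the other input, which gives four strokes. If $a<a_c$, then between two such switches the other input is first at one bound, then strictly between the bounds, and then at the opposite bound. This gives six strokes.

iii) Let $\mathbb O$ be the orbit of the cycle. Suppose that $x_0$ can be steered admissibly into every neighborhood of the origin. Then there is $C=C(p,x_0)$ such that, for all large $T$, OCP (3) is feasible and every optimal trajectory $x^\star$ satisfies
$$
\int_0^T\operatorname{dist}(x^\star(t),\mathbb O)^2\,dt\le C,\qquad |\eta^\star(x_0,T)-\eta^\star_{\rm p}|\le\frac CT.
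$$

Moreover, as $p\to0$, the least optimal period is asymptotic to a positive multiple of $p$, and
$$
\eta^\star_{\rm p}=1-\frac1{k^2}\Big(\frac dm+\xi^\top\mathsf D\xi\Big)p+o(p). \tag{5}
$$

By LaSalle's principle with $u=0$, the condition in iii) holds whenever $\{H\le H(x_0)\}\subset\mathbb X$.

## 4. The planar limit problem

For $v,u\in\mathbb R^2$, put
$$
w\doteq v_1+cv_2,\qquad |v|^2\doteq w^2+av_2^2,\qquad v\times u\doteq v_1u_2-v_2u_1.
$$
A *loop* is a closed Lipschitz curve $v:[0,T]\to\mathbb R^2$ with $u=\dot v\in[-1,1]^2$. In this section we define $m$ by
$$
-m\doteq\inf_{\text{loops}}\big\langle|v|^2-v\times u\big\rangle,
$$
and we prove that it agrees with (4). The integrand is bounded below, and small counterclockwise squares have negative mean, so $0<m<\infty$. For $0<M\le\infty$, let
$$
F_M(v)\doteq\int_0^T\big(|v|\min\{|v|,M\}+m-v\times u\big)\,dt.
$$
Then $F\doteq F_\infty\ge0$, and we call a loop *optimal* if $F=0$.

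Every loop is a uniform limit of *polygonal* loops, those with piecewise constant $u$. The functional $F_M$ is continuous under uniform convergence of loops. A polygonal loop is a closed walk in a finite plane graph. It therefore splits into finitely many simple loops, pauses, and segments traversed back and forth. Both $T$ and $F_M$ are additive under this splitting, and pieces of the last two kinds have $F_M\ge mT$.

**Lemma 1 (Compactness).** There is a finite $M$ such that the simple polygonal loops with $F_M\le mT/2$ lie in $\{|v|<M\}$ and have durations in a compact subset of $(0,\infty)$.

*Proof.* Choose $\varrho$ with $|v\times u|\le\varrho|v|$ for $u\in[-1,1]^2$, and let $M\ge\varrho$. The form $\min\{1,\varrho^2/|v|^2\}\,v\times dv$ has exterior derivative $2\,dv_1\wedge dv_2$ on $\{|v|<\varrho\}$ and zero outside. By Green's theorem, its integral over a simple loop is at most a constant $C$. The remaining part of $v\times u$ vanishes for $|v|\le\varrho$ and is at most $\varrho|v|$ elsewhere. Hence $F_M\ge mT-C$.

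Also $\int v\times u\,dt\le CT^2$, and a loop that avoids $\{|v|\le\varrho\}$ has $F_M\ge mT$. These three estimates bound $T$, $1/T$ and $\max|v|$ independently of $M$. It remains to take $M$ large. ∎

We fix this $M$.

**Proposition 1 (The optimal loop).** Up to time shift and repetition, there is exactly one optimal loop $\gamma_0$. Denote its least period by $2L$ and its orbit by $\Gamma_0$.

a) We have $\gamma_0(t+L)=-\gamma_0(t)$, $\langle|v|^2\rangle=m$ and $\langle v\times u\rangle=2m$.

b) Its switching function $\psi$ is unique and never zero, and $\psi_2$ has two simple zeros. On the half-period with $u_2=1$, the input runs through $(1,1)$, $(-c,1)$, $(-1,1)$. The middle piece is the zero set of $\psi_1$ and may be a point.

c) This zero set has positive length if $a<a_c$ and is a simple zero if $a>a_c$. Formula (4) holds.

d) Every loop on which $u_2=\pm1$ switches twice satisfies $F\ge\int_0^T\operatorname{dist}(v,\Gamma_0)^2\,dt$.

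*Proof.* By the splitting, there is a minimizing sequence of simple polygonal loops. Lemma 1 and the Arzelà–Ascoli theorem give an optimal loop.

*Step 1: Switching structure.* Consider any optimal loop. Its mean cost equals $\langle w^2-2wu_2+av_2^2\rangle$. Truncating $w$ to $[-1,1]$ while keeping $v_2$ gives another loop, since $|c|<1$. The truncation strictly lowers the cost unless $|w|\le1$ already. Thus $|w|\le1$ and $1+cw>0$.

If $\lambda_0=0$ in the maximum principle, then $\min_u\lambda^\top u=0$ forces $\lambda=0$. So $\lambda_0=1$, and
$$
\dot\psi_1=2(w-u_2),\qquad\dot\psi_2=2(u_1+cw+av_2),\qquad|\psi_1|+|\psi_2|=|v|^2+m. \tag{6}
$$
Both $\psi_i$ have zeros because $\langle u\rangle=0$.

Put $\phi_\pm\doteq(1\mp w)^2/(1\pm c)$. On a maximal interval where $\psi_1>0$, we have $u_1=1$, and (6) gives
$$
\frac d{dt}(\phi_\pm-\psi_1)=\frac{2(u_2\mp1)(1+cw)}{1\pm c}. \tag{7}
$$
Both differences are monotone and are nonnegative at the endpoints. Hence $\psi_1\le\phi_\pm$ on the interval. At a zero of $\psi_2$ in this interval, it follows that
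$$
w^2+av_2^2<\psi_1\le\frac{\phi_++\phi_-}2=w^2+\frac{(1+cw)^2}{1-c^2}.
$$
Since $a\le1-c^2$, we get $|av_2|<1+cw$, and so $\dot\psi_2>0$. By symmetry, $\dot\psi_2<0$ at the zeros of $\psi_2$ where $\psi_1<0$.

Thus $\psi_2$ has finitely many zeros, all simple. While $u_2=1$, the function $\psi_1$ decreases from a positive to a negative value. If it vanishes on an interval, then $w=1$ and $u_1=-c$ there. The loop is therefore polygonal, and its velocity turns left by $2\pi$ for every two switches of $u_2$.

*Step 2: Uniqueness.* An optimal loop now splits into simple loops, each of which is optimal. A simple polygon has total turning $\pm2\pi$. By Step 1, $u_2$ switches exactly twice on each of these simple loops.

On any loop where $u_2=\pm1$ switches twice, the two half-periods have a common length $L'$. Rescale time by $L'$, and let $\sigma$ be the square wave of period 2 with values $\pm1$. Together with the constants, these loops form the convex cone
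$$
\mathcal C\doteq\{v\ \text{of period }2:\ v_2'=L'\sigma\text{ and }|v_1'|\le L'\text{ for some }L'\ge0\}.
$$
Their mean cost is $\langle|v|^2-2v_1\sigma\rangle$, a squared Hilbert norm plus a linear functional. The minimizer $\gamma_0$ on $\mathcal C$ is therefore unique, and the excess cost of $v\in\mathcal C$ is at least $\langle|v-\gamma_0|^2\rangle$. This proves uniqueness and d).

The symmetry $v\mapsto-v(\cdot+1)$ and optimality under scaling give a). By (6), each $\psi_i$ is determined up to a constant, and it vanishes where $u_i$ jumps. This completes b).

*Step 3: The threshold.* Suppose that the zeros of $\psi_1$ are not simple, so that $w=u_2$ there. By (7), $\psi_1=\phi_+$ on the stroke $(1,1)$ and $\psi_1=\phi_-$ on the stroke $(1,-1)$. At their common vertex, $\phi_+=\phi_-$ forces the value $\varkappa\doteq2/(1+\sqrt{1-c^2})$. These strokes last $\sqrt{\varkappa/(1\pm c)}$, so $L\ge L_c\doteq2/\sqrt{1-c^2}$. Over the half-period with $u_2=1$,
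$$
\int(1-w)\,dt=\varkappa,\qquad\int(1-w)^2dt=\frac{2\varkappa}3,\qquad\int v_2^2\,dt=\frac{L^3}{12}.
$$
Now a) gives $m=1-\varkappa/L$ and $aL^3=4\varkappa$. In particular, $a\le4\varkappa/L_c^3=a_c$, with strict inequality if the zero set has positive length.

Conversely, for each fixed $L'\ge L_c$ this profile satisfies the maximum principle with respect to $u_1$. By convexity it is optimal for that $L'$, with mean cost $-1+2\varkappa/(3L')+aL'^2/12$. The optimal value is convex in $L'$. If $a<a_c$, it has a local, and hence global, minimum at $(4\varkappa/a)^{1/3}>L_c$. This proves c) for $a<a_c$.

If $a\ge a_c$, then $\gamma_0$ is a centered parallelogram. Consider such a parallelogram of period 4 on which $u_1=u_2$ for the fraction $s$ of the time. Then $\langle v_1u_2\rangle=2s(1-s)$ and
$$
3\langle|v|^2\rangle=\big((1+c)^2+a\big)s^2(3-2s)+\big((1-c)^2+a\big)(1-s)^2(1+2s).
$$
Optimizing the scale gives $m=\max_s\langle v_1u_2\rangle^2/\langle|v|^2\rangle$, which is (4). ∎

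**Lemma 2 (Cost of leaving the orbit).** For every $\varepsilon>0$ there is $\alpha(\varepsilon)>0$ such that every loop satisfies
$$
F_M\ge\alpha(\varepsilon)\,\big|\{t:\operatorname{dist}(v(t),\Gamma_0)>\varepsilon\}\big|.
$$

*Proof.* By approximation and splitting, it suffices to treat simple polygonal loops with $F_M\le mT/2$. By Lemma 1, these form a relatively compact family on which $F_M=F\ge0$. Every limit with $F=0$ lies on $\Gamma_0$. Hence $F/T$ has a positive lower bound on the members that leave the $\varepsilon$-neighborhood of $\Gamma_0$. ∎

## 5. Strict dissipativity at low power

### 5.1 Rescaling

Write $x=v_1b_1+v_2b_2+z$, with $z$ orthogonal to $b_1,b_2$ with respect to $\mathsf D$, and identify $x$ with $(v,z)$. For every affine map $\beta:\mathbb R^n\to\mathbb R^2$, there is a quadratic polynomial $N$ with
$$
\beta(x)^\top u=\tfrac12(\partial_{v_1}\beta_2-\partial_{v_2}\beta_1)\,v\times u+\partial_vN(x)\,u. \tag{8}
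$$
Call the number in parentheses the *curl*. The linearization of $P$ in $x$ has curl $-b_1^\top Qb_2$.

Exchanging the inputs reverses the curl, and so does changing the sign of one input. We may therefore assume that $d=d_{11}$ and that the curl of $P$ is $k$. From here on, the input indices need not refer to injection and extraction. Formulas (4) and (5) are unaffected by these changes. We use the norm
$$
|x|^2\doteq x^\top\mathsf Dx/d=|v|^2+|z|^2.
$$

For small $h>0$, replace the state by $h(m\xi+x)$ and time by $ht$. The dynamics become
$$
\dot x=(u,0)+hG_h(x,u),\qquad G_0(x,u)=\Big(A+\sum_iu_i\,\partial_xB_i(0)\Big)(m\xi+x), \tag{9}
$$
where $G_h$ is smooth in $(h,x)$ and affine in $u$. Put
$$
\mu\doteq\frac{2dh}k\big(1+m|\xi|^2\big),\qquad\pi_0\doteq-\frac{2m}dA^{-\top}\mathsf D\xi.
$$
By the minimality of $\xi$, we have $\pi_0^\top b_i=0$. It follows that $\pi_0^\top\mathfrak b=2m|\xi|^2$, and that $\pi_0^\top G_h$ is the time derivative of $\pi_0^\top x/h$.

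The function $(D-\mu P)/(dh^2)+\pi_0^\top G_h+m^2|\xi|^2$ extends smoothly to $h=0$. There it equals $|x|^2$ plus a term (8) with curl $-2(1+m|\xi|^2)+\pi_0^\top\mathfrak b=-2$. With the corresponding $N$, define
$$
\ell_h\doteq\frac{D-\mu P}{dh^2}+m^2|\xi|^2+\frac d{dt}\Big(\frac{\pi_0^\top x}h-N(x)\Big). \tag{10}
$$
Then $\ell_h$ is affine in $u$, and as $h\to0$,
$$
\ell_h\to\ell_0\doteq|x|^2-v\times u\quad\text{with all derivatives on compact sets.} \tag{11}
$$
On the entire rescaled constraint set, Assumption 1 gives constants $c_0,C>0$, independent of $h$, with
$$
\ell_h\ge c_0|x|^2-C,\qquad|G_h|\le C(1+|x|),\qquad|\dot x|\le C. \tag{12}
$$
We regard $\gamma_0$ as a curve in the plane $z=0$.

### 5.2 A periodic extremal

**Lemma 3 (Candidate cycle).** For small $h$, system (9) has a cycle $\gamma_h=(\bar x,\bar u)$ with the following properties.

a) Its period tends to $2L$, $\bar x\to\gamma_0$ uniformly, and $m_h\doteq-\langle\ell_h\rangle\to m$.

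b) After the time derivative of a linear function is added to $\ell_h$, without affecting (11) and (12), $\gamma_h$ satisfies the maximum principle for the cost $\ell_h+m_h$ with $\lambda_0=1$. The costate $\bar\lambda$ and its derivative are bounded uniformly in $h$, and the switching function $\bar\psi$ tends uniformly to $\psi$.

*Proof.* Let $u^0$ be the input of $\gamma_0$. By Proposition 1a), the mean of $G_0$ along $\gamma_0$ is $m(A\xi+\mathfrak b)$. This vector has the form $(-u^*,0)$. Apply the admissible input
$$
(1-h\|u^*\|_\infty)u^0+hu^*.
$$
The deviation $e=x-\gamma_0$ then obeys an equation with a periodic right-hand side of order $h$, whose averaged form is $\dot e=hAe$. Since $A$ is invertible, the implicit function theorem for the period map gives a periodic solution $e=O(h)$. Its mean cost tends to $-m$.

Let $\gamma_h$ minimize $\langle\ell_h\rangle$ among cycles with $|x|\le M+1$ and period in $[L,3L]$. A minimizer exists because the dynamics and cost are affine in $u$. Every limit as $h\to0$ has constant $z$ and mean cost at most $-m$. By Proposition 1, it is a shift of $\gamma_0$. After shifting time we obtain a), and the auxiliary constraints are inactive.

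In the maximum principle, $\pi\doteq h\lambda$ is periodic and solves
$$
\dot\pi=-h\big(\partial_xG_h^\top\pi+\lambda_0\nabla_x\ell_h\big).
$$
Its oscillation is $O(h)(\max|\pi|+\lambda_0)$. Moreover, $\langle\partial_xG_h\rangle\to A$ and $\langle\nabla_x\ell_h\rangle\to0$. Averaging the equation gives $\max|\pi|=o(1)\lambda_0$. Hence $\lambda_0=1$ and $\dot\lambda$ is bounded.

Add $\lambda_z(0)^\top\dot z$ to the cost. This term is a linear function of $G_h$ with coefficients $o(1)$, so (11) and (12) persist. It subtracts $\lambda_z(0)$ from $\lambda_z$, which is then bounded. Each $\bar\psi_i$ has a zero, since otherwise $\bar v_i$ would be strictly monotone. Thus $\lambda_v$ is bounded too. Every limit of $\bar\psi$ is a switching function for $\gamma_0$, and so equals $\psi$. ∎

### 5.3 A storage function near the cycle

Let $\Gamma_h$ denote the orbit of $\gamma_h$.

**Lemma 4 (Local strict dissipativity).** There are $\varepsilon,c_1>0$ and, for small $h$, uniformly Lipschitz functions $S_h$ on the tube $\{\operatorname{dist}(x,\Gamma_0)\le2\varepsilon\}$ such that
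$$
\ell_h+m_h-\dot S_h\ge c_1\operatorname{dist}(x,\Gamma_h)^2
$$
almost everywhere along admissible trajectories in the tube. The left side vanishes identically exactly along time shifts of $\gamma_h$.

*Proof.* In this proof, $o(\cdot)$ refers to $h,\varepsilon\to0$.

*Step 1: Coordinates.* The zero set of $\psi_1\psi_2$ has four components per period, which we call *joints*. They are separated by four open *edges*. We number them modulo 4, with joint $j$ between edges $j$ and $j+1$. At a joint exactly one $\psi_i$ vanishes, and we call $u_i$ its *weak input*.

On edge $j$, the vector $n_j\doteq(u^0_2,-u^0_1)$ is an outer normal. At a joint with weak input $u_i$, let $\nu$ be the outward one of the coordinate vectors $\pm e_i$. Extend $\nu$ smoothly along $\gamma_0$, keeping it constant outside the middle thirds of the edges and interpolating convexly inside them. Then $n_j^\top\nu=1$ on edge $j$. Hence $\nu'=\kappa u^0$ for a smooth function $\kappa$ supported in the middle thirds.

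Short segments through $\gamma_0(\theta)$ in the direction $\nu(\theta)$ foliate a planar neighborhood of $\Gamma_0$. They define a *phase* $\theta(v)$. The phase is smooth, since near a joint it equals $\pm v_{3-i}$ plus a constant.

The input fields of (9) are $O(h)$-close to constants. We patch their flow-box charts with cutoffs in the middle thirds. After this change of coordinates, which is $O(h)$-close to the identity, $G_h$ does not depend on the weak input outside the middle thirds. Property (11) and the conclusions of Lemma 3 are preserved.

By Lemma 3, $\bar u_i=u^0_i$ wherever $\psi_i$ is bounded away from zero. Thus $\dot\theta=1+o(1)$ along $\gamma_h$. For $x$ in the tube, let $s$ be the time at which $\gamma_h$ has the phase of $x$. Evaluate barred quantities at $s$, and put
$$
\delta\doteq x-\bar x=(r\nu,\zeta),\qquad\Pi\doteq\bar\psi^\top(\bar u-u)=\sum_i|\bar\psi_i|\,|u_i-\bar u_i|.
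$$
We choose $\bar u$ so that it minimizes $\mathcal H$ at every $s$. The chain rule holds almost everywhere for Lipschitz functions of $s$, with derivative zero where $\dot s=0$.

Let $\mathcal R$ stand for any term of size $O(\Pi)+o(|\delta|)$. Subtracting the dynamics gives
$$
\dot\delta=(u-\bar u,0)+(1-\dot s)\,\bar x'(s)+\mathcal R.
$$
We claim that
$$
1-\dot s=\kappa r+\mathcal R,\qquad u-\bar u=\dot r\nu+\mathcal R,\qquad\dot\zeta=\mathcal R. \tag{13}
$$
Outside the middle thirds, the $v_{3-i}$-component gives $1-\dot s=\mathcal R$, and the second relation follows. Inside them, $u-\bar u=O(\Pi)$, so
$$
(1-\dot s)(u^0+o(1))-\dot r\nu=\kappa r\dot\theta\,u^0+\mathcal R,\qquad\dot\theta=(1+o(1))\dot s.
$$
Solving in the basis $u^0,\nu$ gives the first relation and $\dot r=\mathcal R$. In both cases, the third relation follows from $\bar z'=O(h)$.

*Step 2: Expansion of the cost.* Let $S^0(s)$ be a primitive of $\ell_h+m_h$ along $\gamma_h$. It is periodic. The adjoint equation and $\bar{\mathcal H}=0$ give
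$$
\ell_h+m_h-\frac d{dt}\big(S^0-\bar\lambda^\top\delta\big)=\mathcal H(x,\bar\lambda,u)-\dot s\,\bar{\mathcal H}_x^\top\delta.
$$
Write $\beta\doteq\nabla_u\ell_h$. By (11) and Taylor's formula, the right side equals
$$
\Pi+|\delta|^2+(1-\dot s)\bar{\mathcal H}_x^\top\delta+(\beta(x)-\beta(\bar x))^\top(u-\bar u)+o(\Pi+|\delta|^2).
$$
To remove the fourth term, set
$$
W^0\doteq\int_0^r\nu^\top\big(\beta(\bar x+(\rho\nu,\zeta))-\beta(\bar x)\big)\,d\rho.
$$
This vanishes for $h=0$, where $\beta=(v_2,-v_1)$. Hence $\partial_sW^0=o(|\delta|^2)$ and $\partial_\zeta W^0=o(|\delta|)$. By (13), the fourth term is $\dot W^0+o(\Pi+|\delta|^2)$. For $S^1\doteq S^0-\bar\lambda^\top\delta+W^0$, we obtain
$$
\ell_h+m_h-\dot S^1=\Pi+q(\theta)r^2+|\zeta|^2+o(\Pi+|\delta|^2). \tag{14}
$$
Here $q\doteq|\nu|^2+\kappa\,\nu^\top\nabla_v\ell_0(\gamma_0,u^0)$ is continuous, independent of $h$, and positive outside the middle thirds.

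*Step 3: A positive quadratic form.* Let $q_j$ be the integral of $q$ over edge $j$. Let $g_j\doteq|\dot\psi_i|/4$ at joint $j$, where $u_i$ is the weak input. Thus $g_j=0$ unless the joint is a simple zero. We claim that
$$
\rho^\top\mathcal Q\rho\doteq\sum_jq_j\rho_j^2+\sum_jg_j(\rho_{j+1}-\rho_j)^2
$$
is positive definite on $\mathbb R^4$.

Take $h=0$ and a small $\tau>0$. Translate the line of edge $j$ to $r=\tau\rho_j$, and keep the lines of any joints of positive length. On the resulting polygonal loop, $u_2$ switches twice.

At a simple zero, the switch moves by $\tau|\rho_{j+1}-\rho_j|/2$, and $|u_i-\bar u_i|=2$ in between. This contributes $\tau^2g_j(\rho_{j+1}-\rho_j)^2+O(\tau^3)$ to $\int\Pi\,dt$. Any other joint contributes $O(\tau^3)$. Integrating (14) gives $F=\tau^2\rho^\top\mathcal Q\rho+o(\tau^2)$. By Proposition 1d), $F$ is at least a positive multiple of $\tau^2\sum_j\rho_j^2$. This proves the claim.

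*Step 4: The quadratic part of the storage.* Decrease the positive $g_j$ slightly, keeping $\mathcal Q\succ0$. The off-diagonal entries of $\mathcal Q$ are nonpositive, so its inverse has nonnegative entries. Hence $\varphi\doteq\mathcal Q^{-1}(1,1,1,1)^\top$ is positive. Put
$$
t_j\doteq\varphi_{j+1}/\varphi_j,\qquad K_j^-\doteq g_j(1-t_j),\qquad K_j^+\doteq g_j(1/t_j-1).
$$
Then $q_j+K_j^--K_{j-1}^+=1/\varphi_j>0$. We can therefore choose a smooth function $K(\theta)$ on edge $j$ with $q+K'>0$, equal to $K_{j-1}^+$ near its start and to $K_j^-$ near its end.

Fix small neighborhoods of the joints that meet the edges only where $K$ is constant. Outside them, let $W\doteq Kr^2$. There both $|\bar\psi_i|$ are bounded below, so $\dot r=\mathcal R$ and $\dot W=K'r^2+o(\Pi+|\delta|^2)$. Near a joint with $g_j=0$, let $W\doteq0$.

Near any other joint, drop the index $j$. The derivative of $\bar\psi_i$ is given by (6) up to $o(1)$, so $\bar\psi_i$ has a single zero there. Measure $s$ from this zero. With $\omega\doteq\nu^\top u\in[-1,1]$, we have $\nu^\top(u-\bar u)=\omega+\operatorname{sign}s$. Since $g$ was decreased and the neighborhood is small, there is a fixed $\iota>0$ with
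$$
(1-\iota)\Pi\ge4gs(\omega+\operatorname{sign}s).
$$
Put $r_-\doteq r-2[s]_+$ and $r_+\doteq r_-+2s$, and define
$$
W\doteq K^-r_-^2-4g[s]_+^2+\frac gt[r_+-tr_-]_+^2.
$$
For a suitable $C$, this equals $K^-r^2$ when $s\le-C|r|$ and $K^+r^2$ when $s\ge C|r|$. It thus matches the definition on the edges, and $|\nabla W|=O(|r|)$. For $s\ne0$, differentiation gives
$$
(4gs+W_r)(\omega+\operatorname{sign}s)+W_s=2g(1-\omega)[tr_--r_+]_++\frac{2g}t(1+\omega)[r_+-tr_-]_+\ge0.
$$
With (13), this yields $\Pi+\dot W\ge\iota\Pi-o(\Pi+|\delta|^2)$. Almost everywhere on $\{s=0\}$ we have $\dot s=0$. There (13) bounds $\Pi$ away from zero, and the same estimate holds.

Set $S_h\doteq S^1-W$. By (14), the quantity $\ell_h+m_h-\dot S_h$ dominates a positive multiple of $\Pi+|\delta|^2$ for small $h$ and $\varepsilon$. It vanishes along $\gamma_h$. Conversely, $\Pi=0$ and $\delta=0$ imply $\dot s=1$ by (13). ∎

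### 5.4 Extension to the whole constraint set

**Proposition 2 (Global strict dissipativity).** For each small $h$ there are $c_h,C_h>0$ such that every admissible trajectory of (9) satisfies
$$
\int_0^T(\ell_h+m_h)\,dt\ge c_h\int_0^T\operatorname{dist}(x,\Gamma_h)^2\,dt-C_h.
$$
On admissible cycles the left side is nonnegative. It vanishes only on shifts and repetitions of $\gamma_h$.

*Proof.* Put $\vartheta\doteq\max\{1,\|\dot v\|_\infty\}$. Uniformly on the rescaled constraint set,
$$
\ell_h+m_h\ge\vartheta\big(|v|\min\{|v|,M\}+m\big)-v\times\dot v+\min\{|z|^2,1\}-o(1). \tag{15}
$$
Indeed, the right side grows at most linearly in $x$, so (12) gives (15) outside a fixed ball. Inside that ball, (15) follows from (11).

Take $\varepsilon$ from Lemma 4, and let $0<\varepsilon'<\varepsilon$. An *excursion* is a maximal time interval $I$ on which $\operatorname{dist}(x,\Gamma_0)>\varepsilon'$ and on which this distance somewhere exceeds $2\varepsilon$.

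Suppose that both ends of $I$ are at distance $\varepsilon'$. Since the speed is bounded, the excursion spends a time of at least $t_*>0$ at distance greater than $\varepsilon$. The constant $t_*$ is independent of $h$ and $\varepsilon'$.

Slow down $v$ on $I$ by the factor $\vartheta$. Close it to a loop with two segments of length $O(\varepsilon')$ and an arc of $\gamma_0$. The function $S_h$ is uniformly Lipschitz and is a primitive of $\ell_h+m_h$ along $\gamma_h$. Hence the added pieces contribute $-\Delta_IS_h+O(\varepsilon')+o(1)$ to $F_M$, where $\Delta_IS_h$ is the increment of $S_h$ over $I$.

Apply Lemma 2 and (15), using the term in $z$ to account for deviations in $z$. For each fixed $\rho>0$, we obtain $\tilde\alpha(\rho)>0$ with
$$
\int_I(\ell_h+m_h)\,dt\ge\Delta_IS_h+\tilde\alpha(\rho)\big|\{t\in I:\operatorname{dist}(x,\Gamma_0)>\rho\}\big|-C\varepsilon'-o(1)(1+|I|).
$$
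Average the cases $\rho=\varepsilon$ and $\rho=\varepsilon'$. Choose $\varepsilon'$ with $C\varepsilon'<\tilde\alpha(\varepsilon)t_*/4$, and then take $h$ small. This gives
$$
\int_I(\ell_h+m_h)\,dt\ge\Delta_IS_h+\tfrac14\tilde\alpha(\varepsilon')|I|.
$$

There are finitely many excursions, and Lemma 4 applies between them. The increments of $S_h$ telescope. At most two excursions contain an endpoint of $[0,T]$, and these can be closed at a cost bounded in terms of $h$. For fixed $h$ the constraint set is bounded, so the asserted inequality follows.

For a cycle, start at a point within distance $\varepsilon'$ of $\Gamma_0$, so that no boundary term remains. If there is no such point, Lemma 2 and (15) give strict positivity directly. Equality excludes excursions, and Lemma 4 then identifies the cycle. ∎

## 6. Optimal cycles and the turnpike property

*Proof of Theorem 1.* We return to the original state and time. Let $p(h)$ and $\bar D(h)$ be the means of $P$ and $D$ on $\gamma_h$, and let $T_h$ be its period. Lemma 3 and Proposition 1a) give
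$$
p(h)\sim kmh,\qquad\bar D(h)\sim d\big(m+m^2|\xi|^2\big)h^2,\qquad T_h\sim2Lh. \tag{16}
$$
In particular, $\bar D(h)-\mu p(h)<0$ for small $h$.

By (10) and Proposition 2, $\gamma_h$ is the unique admissible cycle minimizing $\langle D-\mu P\rangle$. Every limit of $\gamma_{h'}$ as $h'\to h$ is such a minimizer, so $p(h)$ is continuous. Fix a small $h_0$ and put $p_0\doteq p(h_0)$. Each $p\in(0,p_0)$ equals $p(h)$ for some $h<h_0$.

*Existence and uniqueness.* Let $\mathbb O$ be the orbit of this $\gamma_h$. Proposition 2 gives constants $c_2,C>0$ with
$$
\int_0^TD\,dt\ge\mu E_2+(\bar D-\mu p)T+c_2\int_0^T\operatorname{dist}(x,\mathbb O)^2dt-C.
$$
Feasible trajectories have $T\le E_2/p$. With $\bar\eta\doteq(1+\bar D/p)^{-1}$ and the balance (2), it follows that
$$
E_1-\frac{E_2}{\bar\eta}\ge c_2\int_0^T\operatorname{dist}(x,\mathbb O)^2dt-C. \tag{17}
$$
For feasible cycles, the same computation gives $E_1\ge E_2/\bar\eta$, with equality exactly on shifts and repetitions of $\gamma_h$. This proves i) and $\eta^\star_{\rm p}=\bar\eta$. Formula (5) and the asymptotics of the period follow from (16).

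*Switching pattern.* We work in rescaled time. The simple zeros of $\psi_2$ persist, and so do those of $\psi_1$ if $a>a_c$.

Suppose that $a<a_c$. The derivative of $\bar\psi_1$ is a Poisson bracket with $\mathcal H$, from which $u_1$ cancels. Between switches of $u_2$ it can therefore be differentiated again, and (11) gives
$$
\ddot{\bar\psi}_1=2(\bar u_1+c\bar u_2)+o(1).
$$
This has the sign of $\bar\psi_1$ wherever $\bar\psi_1\neq0$. Hence $\bar\psi_1$ cannot leave zero and return between two switches, and its zero set there is an interval. On this interval $\bar u_1=-c\bar u_2+o(1)$. Its length is positive for small $h$, since otherwise the corresponding half of $\gamma_0$ would have only two strokes. This proves ii).

*Turnpike.* Let $f\doteq(J-R)H_x$. Since $\gamma_h$ is periodic and of size $O(h)$, its input satisfies $\int_0^{T_h}\bar u\,dt=O(h^2)$. Under this input, the period map of (1) is
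$$
x\mapsto x+T_hf(x)+O(h^2)
$$
in $C^1$ on compact sets. Since $QA+A^\top Q\prec0$, it is a contraction of a fixed small $Q$-ball into itself, and the intermediate states stay in $\mathbb X$. Trajectories that start in this ball converge exponentially to $\gamma_h$. Their port energies differ from those of $\gamma_h$ by amounts bounded independently of time. The same holds for $h_0$.

Steer $x_0$ into the ball. Apply the input of $\gamma_{h_0}$ for a fixed number of periods, and then apply that of $\gamma_h$ until time $T$. Since $p_0>p$, the number of periods can be chosen independently of $T$ so that $E_2\ge pT$. For all large $T$, this feasible trajectory satisfies $E_1-E_2/\bar\eta\le C'$.

An optimal trajectory therefore has $E_1/E_2\le1/\bar\eta+C'/(pT)$. Multiplying by $E_2\le T\max|P|$ bounds the left side of (17), which gives the turnpike estimate. Inequality (17) also gives $E_1/E_2\ge1/\bar\eta-C/(pT)$. This proves iii). ∎

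The restriction to scalar ports cannot be dropped.

**Corollary 1 (No optimal period for vector ports).** Let (1) satisfy Assumptions 1 and 2, and let $\sigma>0$ be irrational. Form a copy with data $J(\sigma x)$, $R(\sigma x)$, $B_i(\sigma x)$, Hamiltonian $\sigma^{-1}H(\sigma x)$, and constraint set $\sigma^{-1}\mathbb X$. Regard the pair as one two-port system with two inputs per port. For every demand $2p\in(0,2p_0)$, this system has feasible cycles but no optimal cycle.

*Proof.* The copy has the trajectories $\sigma^{-1}x(\sigma t)$, with the same mean powers. Apply Proposition 2 to both components of a feasible cycle and add the results. As above, $E_2/E_1\le\bar\eta$. Equality requires a period that is a multiple of both $T_h$ and $T_h/\sigma$, which is impossible.

Now apply to each component the inputs used in the turnpike proof, starting in the ball. For large $T$, the time-$T$ map sends this ball into itself and so has a fixed point. The resulting cycles are feasible and have efficiency $\bar\eta-O(1/T)$. Hence the supremum is $\bar\eta$, and it is not attained. ∎

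## 7. Examples

### 7.1 Magnetically coupled coils

Consider two voltage-driven coils with flux vector $x$, winding resistance $r>0$, and voltage bounds $U_1\ge U_2>0$:
$$
\dot x=-rH_x(x)+\operatorname{diag}(U_1,U_2)\,u.
$$
This system is block-diagonal, so it converts no energy at steady state (Pan et al., 2026, Lemma 3). Let $H$ be any smooth, strictly convex magnetic energy with its minimum at the origin. Suppose that the inductance matrix $Q^{-1}$ at rest has equal self-inductances and coupling coefficient $\chi\in(0,1)$. Both assumptions hold, with
$$
|c|=\frac{U_2}{U_1}\,\frac{2\chi}{1+\chi^2},\qquad a=\left(\frac{U_2}{U_1}\,\frac{1-\chi^2}{1+\chi^2}\right)^2.
$$

For equal bounds, $a=1-c^2>a_c$. At low power, the optimal voltages are then exactly two interlaced rectangular waves. For a small ratio $U_2/U_1$, the first source also dwells at an intermediate level.

Phase-shifted rectangular waves are the classical waveforms of the dual active bridge (De Doncker et al., 1991). Their losses have been optimized within parametrized families of waveforms (Krismer and Kolar, 2012). For the present model, Theorem 1 gives optimality among all measurable waveforms of all periods, with magnetic saturation included.

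### 7.2 A linear block-diagonal system

Neither numerical example of Pan et al. (2026) is covered as it stands. The gas-piston system is lossless, and the linear system $\dot x=(JQ-0.01I)x+Bu$ has $k=0$.

However, change the entries $Q_{24}=Q_{42}$ of the linear system from zero to any small $\epsilon\ne0$. With its input bounds of 10, this gives $d_{11}=3$, $d_{22}=1$, $d_{12}=\epsilon$ and $k=100|\epsilon|$. Theorem 1 now applies, with $a$ near $1/3$ and $a_c$ near $1/2$. For small demands the optimal cycle has six strokes, and its efficiency tends to one as $p\to0$.

## 8. Conclusion

For generic pH converters with scalar ports, symmetric input bounds and nondegenerate dissipation, optimal operation at low power is a single cycle. In this regime, the existence of an optimal period and the turnpike property follow from the model and need not be postulated. With vector ports, an optimal period may not exist, even for linear systems.

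The proof gives no explicit value of $p_0$. It does not cover large demands, the case $k=0$, or the generalized thermal efficiency of Pan et al. (2026), which counts only positive injected power. These cases are left open.
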